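\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{A commutative majorant for online kernel regression:\\ sharp error bounds and universal consistency for arbitrary parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of the regularized online least-squares algorithm in a vector-valued reproducing kernel Hilbert space (RKHS). The kernel is bounded and the outputs are square integrable. The regularization parameters and the step-sizes $\mu_m$ are arbitrary deterministic sequences, the latter staying uniformly below the stability limit. We prove that the random products of noncommuting operators which propagate the error are dominated in mean square by one selfadjoint semigroup, which does not depend on the step-sizes. This gives a logarithm-free $L^2$ oracle inequality for regression functions outside the RKHS. It also determines the worst-case error of every parameter choice up to constants, in all norms between $L^2$ and the RKHS norm. At unit noise level, this worst case is already attained by random sampling of coordinates. Finally, we obtain necessary and sufficient conditions for universal consistency. Without regularization, they consist of $\sum\mu_m=\infty$ together with $\mu_m\to0$ for mean square convergence in $L^2$, with $\sum\mu_m^2<\infty$ for mean square convergence in the RKHS, and, for monotone step-sizes, with $\mu_m=\mathrm{O}(m^{-1/2})$ for almost sure convergence in $L^2$.
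\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the approximation of a regression function from a stream of vector-valued data. Let $\Omega$ be a measurable space and $Y$ a separable real Hilbert space. Let $(\omega_m,y_m)$, $m\ge0$, be independent copies of a random pair $(\omega,y)\in\Omega\times Y$ with $\E\|y\|_Y^2<\infty$, and let $\rho$ be the law of $\omega$. As in \cite{GO}, the RKHS $H$ is given by a feature map, i.e., by uniformly bounded linear operators $R_\omega:Y\to V$ with values in a separable real Hilbert space $V$. Its elements are the functions $f_v(\omega)=R_\omega^\ast v$, $v\in V$. The online algorithm reads
\begin{equation}\label{alg}
u^{(0)}=0,\qquad u^{(m+1)}=\alpha_m\bigl(u^{(m)}+\mu_mR_{\omega_m}(y_m-R_{\omega_m}^\ast u^{(m)})\bigr),\qquad m=0,1,\ldots,
\end{equation}
with regularization parameters $\alpha_m$ and step-sizes $\mu_m$. It contains stochastic gradient descent for least squares, the randomized Kaczmarz method, and randomized Schwarz iterations of the kind studied in \cite{GO18}.

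Griebel and Oswald \cite{GO} proved an order-optimal error bound in the norm of $H$ for
\begin{equation}\label{par}
\alpha_m=\frac{m+1}{m+2},\qquad \mu_m=\frac{A}{(m+1)^t},
\end{equation}
provided that the target lies in $H$ (soft learning scenario). They explain that their method does not give the better rates expected in $L^2_\rho(\Omega,Y)$ and does not reach targets outside $H$ (hard learning scenario). The obstacle they identify is that the operators $P_\omega=R_\omega R_\omega^\ast$ do not commute with their mean $P$. For one commutative example, the recovery of a sequence from noisy samples of its coordinates, they announce sharp rates in a whole scale of norms. This suggests a question. Is the coordinate example merely an easy case, or does it govern the general problem?

We show that it governs the general problem, for all parameter sequences. Our central result, Theorem~\ref{theo1}, bounds the random products
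$$
(I-\mu_{m-1}P_{\omega_{m-1}})\cdots(I-\mu_0P_{\omega_0})
$$
by a deterministic selfadjoint semigroup on a larger Hilbert space, evaluated at a time proportional to $\mu_0+\dots+\mu_{m-1}$. Since the semigroup is the same for all step-sizes, the contributions of all samples to the error can be added inside a single spectral integral, as in the commutative case. From this we derive an oracle inequality for the hard learning scenario (Theorem~\ref{theo2}) and two-sided formulas for the worst-case error (Theorem~\ref{theo3}). The formulas also show where noncommutativity does have a price, namely for smooth targets and small noise, and they determine this price for the unregularized method. Theorem~\ref{theo4} characterizes the parameter sequences for which (\ref{alg}) converges on every problem.

Section~\ref{sec2} fixes the setting and states the results. Section~\ref{sec3} works out examples and compares with the literature. Theorem~\ref{theo1} is proved in Section~\ref{sec4} and the other theorems in Section~\ref{sec5}. Section~\ref{sec6} contains a divergence result and describes what remains open.

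\section{Setting and main results}\label{sec2}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $V$. The feature map is weakly measurable and normalized by $\|R_\omega\|_{Y\to V}\le1$. A bound $\|R_\omega\|^2_{Y\to V}\le\Lambda$ is reduced to this case by a rescaling that replaces $\mu_m$ by $\Lambda\mu_m$. By a \emph{problem} we mean any choice of $\Omega,Y,V$, of such a feature map, and of a law of $(\omega,y)$ with $\E\|y\|_Y^2<\infty$.

The covariance operator $P=\E P_\omega$ satisfies $0\le P\le I$. The range of $R_\omega$ is almost surely orthogonal to $\ker P$, so we may assume that $P$ is injective. Compactness is not required. Let $V^s$, $s\in\mathbb R$, be the Hilbert scale with norms
$$
\|v\|_s=\|P^{-s/2}v\|,
$$
where a completion is understood for $s<0$. Since $\|f_v\|_{L^2_\rho}=\|v\|_{-1}$, the map $v\mapsto f_v$ extends to an isometry from $V^{-1}$ onto the closure of $H$ in $L^2_\rho(\Omega,Y)$, and $\E(R_\omega f_v(\omega))=Pv$ for $v\in V^{-1}$. The \emph{target} is the element $u\in V^{-1}$ for which $f_u$ is the orthogonal projection of the regression function $\E(y|\omega)$ onto this closure. It exists for every problem. The noise $\epsilon=y-f_u(\omega)$ is square integrable and satisfies $\E(R_\omega\epsilon)=0$. We measure errors in the norms $\|\cdot\|_{-a}$, $0\le a\le1$. Thus $a=0$ is the RKHS norm and $a=1$ is the $L^2_\rho$ norm.

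Throughout, the parameters are deterministic and subject only to
\begin{equation}\label{adm}
0\le\alpha_m\le1,\qquad 0\le\mu_m\le\kappa,
\end{equation}
with a fixed $0<\kappa<2$. For $0\le j\le m$ we set
$$
\tau_{j,m}=\sum_{k=j}^{m-1}\mu_k,\qquad w_{j,m}=\prod_{k=j}^{m-1}\alpha_k,\qquad p_{j,m}(\lambda)=\prod_{k=j}^{m-1}(1-\mu_k\lambda),
$$
$$
Q_{j,m}=(I-\mu_{m-1}P_{\omega_{m-1}})\cdots(I-\mu_jP_{\omega_j}).
$$
Empty sums equal $0$ and empty products equal $1$ or $I$. A \emph{semispectral measure} on $(0,1]$ assigns to each Borel set $\Delta$ a positive operator $M(\Delta)$ on $V$ in such a way that, for every $v\in V$, the set function $M_v(\Delta)=(M(\Delta)v,v)$ is a measure of total mass $\|v\|^2$.

\begin{theorem}\label{theo1}
There is a semispectral measure $M$ on $(0,1]$, depending only on $\kappa$ and the law of $P_\omega$, such that
\begin{equation}\label{dom}
\E\|Q_{j,m}v\|_{-a}^2\le C_\kappa\int_{(0,1]}\lambda^a\e^{-\lambda\tau_{j,m}}\,dM_v(\lambda)
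\end{equation}
for all step-sizes in $[0,\kappa]$, all $j\le m$, all $0\le a\le1$ and all $v\in V$. One can take $C_\kappa=48\e^2(1-\kappa/2)^{-9}$. In particular,
\begin{equation}\label{smooth}
\E\|Q_{j,m}v\|_{-a}^2\le C_\kappa(1+\tau_{j,m})^{-a}\|v\|^2.
\end{equation}
\end{theorem}

By Naimark's dilation theorem, $M$ is the compression of the spectral measure of an injective selfadjoint operator $0\le\tilde P\le I$ on a Hilbert space containing $V$. The integral in (\ref{dom}) then equals $\|\tilde P^{a/2}\e^{-\tau_{j,m}\tilde P/2}v\|^2$. This is the semigroup mentioned above. The proofs only use (\ref{dom}).

To state the consequences, we introduce the weights
$$
\pi_{0,m}=w_{0,m},\qquad \pi_{j,m}=w_{j,m}-w_{j-1,m},\quad 1\le j\le m,
$$
which are nonnegative and add up to one. The residual polynomial $r_m$ and the effective time $T_m$ are defined by
$$
r_m(\lambda)=\sum_{j=0}^m\pi_{j,m}p_{j,m}(\lambda),\qquad T_m^{-1/2}=\sum_{j=0}^m\pi_{j,m}(1+\tau_{j,m})^{-1/2}.
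$$
In the unregularized case $\alpha_k\equiv1$, we have $r_m=p_{0,m}$ and $T_m=1+\tau_{0,m}$. For $m\ge1$ we further need a backward and a forward maximal average of the step-sizes,
$$
D_m(a)=\max_{0\le j<m}\frac{\sum_{k=j}^{m-1}w_{k,m}^2\mu_k^2}{(1+\tau_{j,m})^a},\qquad
G_m(b)=\max_{0<j\le m}\frac{\sum_{k=0}^{j-1}\mu_k^2}{(1+\tau_{0,j})^b}.
$$
None of these quantities depends on the problem.

\begin{theorem}\label{theo2}
There is a constant $C$, depending only on $\kappa$, such that for every problem, all parameters (\ref{adm}) and all $m\ge1$,
\begin{equation}\label{oracle}
\E\|f_u-f_{u^{(m)}}\|_{L^2_\rho}^2\le C\left(\inf_{v\in V}\Bigl(\|f_u-f_v\|_{L^2_\rho}^2+\frac{\|v\|^2}{T_m}\Bigr)+D_m(1)\,\E\|\epsilon\|_Y^2\right).
\end{equation}
\end{theorem}

Next, let $\cE_m(s,a,\sigma)$ be the supremum of $\E\|u-u^{(m)}\|_{-a}^2$ over all problems with $\|u\|_s\le1$ and $\E\|\epsilon\|_Y^2\le\sigma^2$. Among them are the \emph{coordinate problems} of \cite{GO}. Here $\Omega$ is finite or countable, $V=\ell^2(\Omega)$ has the unit vectors $\psi_i$, $Y=\mathbb R$, and $R_iy=y\psi_i$. The index $i$ is drawn with probability $\rho_i>0$, and $y=(u,\psi_i)\pm\sigma$ is observed, with an independent fair sign. All $P_i$ commute, and $P\psi_i=\rho_i\psi_i$.

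\begin{theorem}\label{theo3}
Let $0\le a\le1$, $s\ge-a$ and $m\ge1$. The following equivalences hold with constants that depend only on $\kappa$ and $s$.
\begin{itemize}
\item[(a)] If $s>-1$ and $\sigma\ge1$, then for all parameters (\ref{adm}),
\begin{equation}\label{worstA}
\cE_m(s,a,\sigma)\asymp\sup_{0<\lambda\le1}\lambda^{s+a}r_m(\lambda)^2+\sigma^2D_m(a).
\end{equation}
The supremum over coordinate problems alone has the same order.
\item[(b)] If $\alpha_k\equiv1$, then for all $\sigma\ge0$ and all step-sizes in $[0,\kappa]$,
\begin{equation}\label{worstB}
\cE_m(s,a,\sigma)\asymp\frac1{(1+\tau_{0,m})^{s+a}}+\sigma^2D_m(a)+\frac{G_m(1+s)}{(1+\tau_{0,m})^a}.
\end{equation}
The supremum over coordinate problems has the order of the first two terms.
\end{itemize}
\end{theorem}

The last term of (\ref{worstB}) is therefore the price of noncommutativity. It is at most $D_m(a)$, and for $s\le0$ it is at most twice the first term.

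\begin{theorem}\label{theo4}
Let the parameters satisfy (\ref{adm}).
\begin{itemize}
\item[(i)] We have $\E\|f_u-f_{u^{(m)}}\|_{L^2_\rho}^2\to0$ for every problem if and only if $T_m\to\infty$ and $\mu_m\to0$. For the class of problems with $\epsilon=0$, the condition $T_m\to\infty$ alone is necessary and sufficient.
\item[(ii)] We have $\E\|u-u^{(m)}\|^2\to0$ for every problem with $u\in V$ if and only if $T_m\to\infty$, $\mu_m\to0$ and $\sup_m\sum_{k<m}w_{k,m}^2\mu_k^2<\infty$.
\item[(iii)] If $T_m\to\infty$ and $\mu_m=\mathrm O(m^{-1/2})$, then $\|f_u-f_{u^{(m)}}\|_{L^2_\rho}\to0$ almost surely for every problem. For nonincreasing step-sizes, these two conditions are also necessary.
\end{itemize}
\end{theorem}

If $H$ is dense in $L^2_\rho(\Omega,Y)$, then $f_u$ is the regression function, and (i) and (iii) concern weak and strong universal consistency in the usual sense. For $\alpha_k\equiv1$, the conditions reduce to those in the abstract.

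\section{Examples and results related to Theorems \ref{theo1}--\ref{theo4}}\label{sec3}
Consider first the parameters (\ref{par}) with $0\le t<1$ and $0<A<2$. In this section, constants may depend on $t$ and $A$. We have $w_{k,m}=(k+1)/(m+1)$ and $\pi_{j,m}=1/(m+1)$. Moreover, $w_{k,m}\mu_k\le\mu_m$ and $\tau_{k,m}\ge(m-k)\mu_m$, and both bounds are sharp up to constants for $k\ge\lfloor m/2\rfloor$. It follows that
$$
T_m\asymp m^{1-t},\qquad D_m(a)\asymp m^{1-a}\mu_m^{2-a},\qquad |r_m(\lambda)|\lesssim\min\bigl(1,(\lambda m\mu_m)^{-1}\bigr).
$$
The last bound is sharp at $\lambda=1/2$ and at $\lambda=1/(4+4\tau_{0,m})$. Thus (\ref{worstA}) becomes
$$
\cE_m(s,a,1)\asymp m^{-(1-t)\min(s+a,2)}+m^{1-a-t(2-a)}.
$$
For $s>-a$, the best choice of $t$ and the resulting error are
\begin{equation}\label{rate}
t=\min\Bigl(\frac{s+1}{s+2},\frac{3-a}{4-a}\Bigr),\qquad \cE_m(s,a,1)\asymp m^{-\min((s+a)/(s+2),\,2/(4-a))}.
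\end{equation}
For $a=0$ and $0<s\le1$, this is the rate of \cite[Theorem 1]{GO}. For coordinate problems and $s\ge0$, the exponent in (\ref{rate}) is announced without proof in \cite[Theorems 2 and 3]{GO}.\footnote{There, $\bar s=-a$, and the formula for $t$ is printed with a maximum in place of the minimum.} We see that it is the exact exponent for general feature maps, and also for $s<0$. By Theorem~\ref{theo4}, the parameters (\ref{par}) give convergence in the sense of (i) precisely for $t>0$, and in the sense of (ii) or (iii) precisely for $t\ge1/2$.

Rates for particular parameter sequences are well studied. For scalar outputs we mention \cite{YP,TY,DB}. Yang and Shi \cite{YS1} treat regularized iterations for kernels of the form $k(\omega,\omega')I$ under a fourth moment condition on the features. Closest to our setting is their paper \cite{YS2}, which allows general bounded operator-valued Mercer kernels and any $s>-1$. It proves $L^2_\rho$ upper bounds for the unregularized method with constant or polynomially decaying step-sizes and a sufficiently small leading factor. Formula (\ref{worstB}) recovers these rates and shows that they are exact. For instance, $\alpha_k\equiv1$ and $\mu_k=A(k+1)^{-1/2}$ give $D_m(1)\asymp m^{-1/2}\log(m+1)$, so the logarithm appearing in \cite{YS2} for this choice cannot be removed. Under fourth moment conditions, problem-dependent upper and lower bounds for certain decaying step-sizes are given in \cite{WZ}. We are not aware of earlier two-sided bounds, or of an inequality like (\ref{oracle}), for arbitrary sequences (\ref{adm}) under our assumptions.

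Even without noise, the bound (\ref{smooth}) with $a=1$ was open until recently. For constant step-sizes, the question was raised by Berthier, Bach and Gaillard \cite{BBG}, and a bound with a logarithmic loss was found in \cite{VPF}. Derezi\'nski and Dong \cite{DD} then proved the rate $\mathrm O(1/m)$, with a much smaller constant than ours. Their leave-one-out argument uses that all factors of $Q_{0,m}$ have the same law, which fails for variable step-sizes. Theorem~\ref{theo1} removes this restriction. It also says more than the norm bound (\ref{smooth}). If (\ref{smooth}) is applied to each sample separately, the noise contributes $\sum_kw_{k,m}^2\mu_k^2/(1+\tau_{k+1,m})$. Already for the unregularized method with constant step-sizes, this exceeds $D_m(1)$ by a logarithmic factor.

Concerning Theorem~\ref{theo4}, the criterion $\mu_m\to0$, $\sum\mu_m=\infty$ is known for the relaxed randomized Kaczmarz method in finite dimensions \cite{LZ}. Lei, Shi and Guo \cite{LSG} consider the unregularized method in a scalar RKHS for general convex losses, assuming a minimizer in $H$ and, for least squares, bounded outputs. They prove convergence in expectation if $\sum\mu_m=\infty$ and $\mu_m\sum_{k\le m}\mu_k^2\to0$, almost sure convergence if $\sum\mu_m=\infty$ and $\sum\mu_m^2<\infty$, and the necessity of $\sum\mu_m=\infty$. For least squares, Theorem~\ref{theo4} closes these gaps (the almost sure one for monotone step-sizes) and needs neither assumption.

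Several ingredients of our proofs have precedents. Expansions in powers of $P_\omega-P$ are used in \cite{AMP,BM}. Lemma~\ref{lem2} is a variant of the comparison with a stationary covariance in \cite{JK,GK}. The example for the last term of (\ref{worstB}) reflects the observation in \cite{BBG} that rough features limit the noiseless rate. The counting argument for the necessity in (iii) goes back to \cite{JOP}. The new step is the treatment of the expansion: we cut each term at a long deterministic stretch, which decouples its two sides and eliminates the step-sizes from both.

\section{Proof of Theorem \ref{theo1}}\label{sec4}
Set $\theta=\kappa/2$ and $c=1-\theta$, so that $c\kappa\le1/2$. For $0\le z\le\kappa$ we have $(1-z)^2\le1-2cz$, and hence $|1-z|\le\e^{-cz}$. With the product rule, this gives
\begin{equation}\label{pb}
|p_{j,m}(\lambda)|\le\e^{-c\lambda\tau_{j,m}},\qquad |p_{j,m}'(\lambda)|\le\e^{1/2}\tau_{j,m}\e^{-c\lambda\tau_{j,m}},\qquad 0\le\lambda\le1.
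\end{equation}

\subsection{Two comparison lemmas}
Let $\Pi_x=\chi_{(0,x]}(P)$, $x>0$, be the spectral projectors of $P$. We call an integrable function $g\ge0$ on $(0,\infty)$ an \emph{envelope} of $\varphi\in C^1((0,1])$ if $|\varphi'|\le g$ on $(0,1)$ and $|\varphi(1)|\le\int_1^\infty g$. We write $|g|=\int_0^\infty g$.

\begin{lemma}\label{lem1}
Let $g$ be an envelope of $\varphi$, and let $q$ be a bounded nonnegative quadratic form on some $V^s$. Then
$$
q(\varphi(P)v)\le|g|\int_0^\infty g(x)\,q(\Pi_xv)\,dx,\qquad v\in V^s.
$$
\end{lemma}
\begin{proof}
Let $h=-\varphi'$ on $(0,1)$. On $[1,\infty)$, let $h$ be a multiple of $g$ with integral $\varphi(1)$ and $|h|\le g$. Then $\varphi(\lambda)=\int_\lambda^\infty h$, and so $\varphi(P)v=\int_0^\infty h(x)\Pi_xv\,dx$. Apply the triangle inequality for the seminorm $q^{1/2}$ and then the Cauchy--Schwarz inequality.
\end{proof}

We use the following maps on bounded positive operators $X$ on $V$:
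$$
\cS_{j,m}(X)=p_{j,m}(P)Xp_{j,m}(P),\qquad \cN(X)=\E\bigl((P_\omega-P)X(P_\omega-P)\bigr),
$$
$$
\cR(X)=\kappa^2\sum_{n\ge0}(I-\kappa P)^nX(I-\kappa P)^n.
$$
The map $\cR$ is only applied to operators $X\ge0$ that are bounded above by a multiple of $P$. For these the series converges strongly, because $\cR(P)=\kappa(2I-\kappa P)^{-1}$. Every $\cN(X)$ is such an operator, since $\cN(I)=\E P_\omega^2-P^2\le P-P^2$. All three maps are additive, positively homogeneous and order preserving. With $\cK=\cR\cN$, we have
\begin{equation}\label{contr}
\cK(I)\le\kappa(I-P)(2I-\kappa P)^{-1}\le\theta I,\qquad \cR(P)\le(\theta/c)I.
\end{equation}

\begin{lemma}\label{lem2}
Let $X\ge0$ be bounded above by a multiple of $P$. Then, for all $j\le m$,
$$
\sum_{k=j}^{m-1}\mu_k^2\,\cS_{j,k}(X)\le\cR(X),\qquad \sum_{k=j}^{m-1}\mu_k^2\,\cS_{k+1,m}(X)\le\cR(X).
$$
\end{lemma}
\begin{proof}
The operator $Z=\cR(X)$ satisfies $Z=\kappa^2X+(I-\kappa P)Z(I-\kappa P)$, i.e., $PZ+ZP=\kappa(X+PZP)$. For $0\le\nu\le\kappa$, therefore,
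$$
Z-(I-\nu P)Z(I-\nu P)=\nu\kappa X+\nu(\kappa-\nu)PZP\ge\nu^2X.
$$
Take $\nu=\mu_k$ and apply $\cS_{j,k}$ to get $\mu_k^2\cS_{j,k}(X)\le\cS_{j,k}(Z)-\cS_{j,k+1}(Z)$. Summation gives the first inequality. The second is the first one for the step-sizes in reverse order.
\end{proof}

\subsection{The case $a=1$}
Since the samples are identically distributed, it suffices to treat $j=0$. Put $\tau=\tau_{0,m}$. We assume $\tau>0$; the case $\tau=0$ of (\ref{dom}) follows by letting the step-sizes tend to zero.

We have $\E\|Q_{0,m}v\|_{-1}^2=(Fv,v)$ with $F=\E(Q_{0,m}^\ast PQ_{0,m})$. Since
$$
\E\bigl((I-\mu_kP_\omega)X(I-\mu_kP_\omega)\bigr)=\cS_{k,k+1}(X)+\mu_k^2\cN(X),
$$
independence gives
$$
F=(\cS_{0,1}+\mu_0^2\cN)\cdots(\cS_{m-1,m}+\mu_{m-1}^2\cN)(P).
$$
Multiply out. Each of the $2^m$ terms is a positive operator and is determined by the set of \emph{marked} indices $k$ at which $\mu_k^2\cN$ is selected. A term with $n-1$ marks has $n$ possibly empty gaps of consecutive unmarked indices. A gap $\{k,\ldots,l-1\}$ contributes the map $\cS_{k,l}$. The marked step-sizes add up to at most $(n-1)\kappa$, so at least one gap satisfies
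$$
\tau/n-\kappa\le\tau_{k,l}\le\tau.
$$
For this gap, (\ref{pb}) shows that $p_{k,l}$ has the envelope $g_n(x)=\e\tau\e^{-c\tau x/n}$, with $|g_n|=\e n/c$. By Lemma~\ref{lem1},
$$
\cS_{k,l}(X)\le\cU_n(X):=|g_n|\int_0^\infty g_n(x)\,\Pi_xX\Pi_x\,dx,\qquad X\ge0.
$$
The map $\cU_n$ does not depend on the position of the gap, and
\begin{equation}\label{UP}
\cU_n(P)=(\e n/c)^2P\e^{-c\tau P/n}.
\end{equation}

In each term we select one such gap and replace its map by $\cU_n$. Let $k_1<\dots<k_i$ be the marks before this gap and $l_1<\dots<l_j$ the marks after it, so that $n=i+j+1$. The term is then bounded by $\cA_{\mathbf k}\,\cU_n(W_{\mathbf l})$, where
\begin{align*}
\cA_{\mathbf k}&=(\mu_{k_1}^2\cS_{0,k_1}\cN)(\mu_{k_2}^2\cS_{k_1+1,k_2}\cN)\cdots(\mu_{k_i}^2\cS_{k_{i-1}+1,k_i}\cN),\\
W_{\mathbf l}&=(\mu_{l_1}^2\cN\cS_{l_1+1,l_2})(\mu_{l_2}^2\cN\cS_{l_2+1,l_3})\cdots(\mu_{l_j}^2\cN\cS_{l_j+1,m})(P).
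\end{align*}
For $i=0$ the map $\cA_{\mathbf k}$ is the identity, and for $j=0$ we have $W_{\mathbf l}=P$. Different terms give different pairs $(\mathbf k,\mathbf l)$. By positivity, we obtain an upper bound for $F$ if we let $\mathbf k$ and $\mathbf l$ run independently over all increasing tuples in $\{0,\ldots,m-1\}$.

Fix $i$ and $j$. Sum over $k_i,k_{i-1},\ldots,k_1$ in this order, using the first inequality of Lemma~\ref{lem2} each time. This gives
$$
\sum_{\mathbf k}\cA_{\mathbf k}(X)\le\cK^i(X),\qquad X\ge0.
$$
Likewise, sum over $l_1,l_2,\ldots,l_j$ in this order, using the second inequality. For $j\ge1$, (\ref{contr}) yields
$$
\sum_{\mathbf l}W_{\mathbf l}\le(\cN\cR)^j(P)=\cN\cK^{j-1}\cR(P)\le c^{-1}\theta^jP,
$$
and the resulting bound also holds for $j=0$. Together with (\ref{UP}), we arrive at
\begin{equation}\label{Fbound}
F\le\e^2c^{-4}\sum_{i,j\ge0}n^3\theta^j\,\cK^i\Bigl(\frac{cP}{n}\,\e^{-\tau cP/n}\Bigr),\qquad n=i+j+1.
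\end{equation}

The step-sizes now enter only through $\tau$. For Borel sets $\Delta\subset(0,1]$, define
$$
M^0(\Delta)=\e^2c^{-4}\sum_{i,j\ge0}n^3\theta^j\,\cK^i\bigl(\chi_\Delta(cP/n)\bigr),\qquad n=i+j+1.
$$
By (\ref{contr}),
$$
M^0((0,1])\le\e^2c^{-4}\sum_{n\ge1}n^4\theta^{n-1}I\le C_0I,\qquad C_0=24\e^2c^{-9}.
$$
By monotone convergence, $\cK$ commutes with bounded increasing limits. Hence $\Delta\mapsto(M^0(\Delta)v,v)$ is a measure for each $v$. We add the operator $C_0I-M^0((0,1])$ as an atom at $\lambda=1$ and divide by $C_0$. The result is a semispectral measure $M$, and (\ref{Fbound}) implies
\begin{equation}\label{dom1}
\E\|P^{1/2}Q_{0,m}v\|^2\le C_0\int\lambda\e^{-\lambda\tau}\,dM_v(\lambda).
\end{equation}

\subsection{The case $0\le a<1$}
Let $t>0$ and append $N$ steps of size $t/(2N)\le\kappa$ to the given ones. The product of the new factors has mean $(I-tP/(2N))^N$. Apply (\ref{dom1}) to the longer sequence, use Jensen's inequality for the new samples, and let $N\to\infty$. This gives
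$$
\E(P\e^{-tP}Q_{0,m}v,Q_{0,m}v)\le C_0\int\lambda\e^{-\lambda(\tau+t/2)}\,dM_v(\lambda).
$$
Multiply by $t^{-a}/\Gamma(1-a)$ and integrate over $t>0$. Since $\int_0^\infty t^{-a}\lambda\e^{-t\lambda}dt=\Gamma(1-a)\lambda^a$ for $\lambda>0$ and $P$ is injective, we obtain (\ref{dom}) with the constant $2^{1-a}C_0\le C_\kappa$. Finally, (\ref{smooth}) follows from $\lambda^a\e^{-\lambda\tau}\le(\lambda\e^{-\lambda\tau})^a\le(1+\tau)^{-a}$ on $(0,1]$. Theorem~\ref{theo1} is proved.

\section{Proofs of Theorems \ref{theo2}--\ref{theo4}}\label{sec5}
Until Subsection~\ref{sec55}, the constants hidden in $\lesssim$ and $\gtrsim$ depend only on $\kappa$ and $s$.

\subsection{Error representations and a summation bound}
Unrolling (\ref{alg}) and using $w_{k,m}=\sum_{j\le k}\pi_{j,m}$, we find
\begin{equation}\label{restart}
u^{(m)}=\sum_{k<m}w_{k,m}\mu_kQ_{k+1,m}R_{\omega_k}y_k=\sum_{j=0}^m\pi_{j,m}\sum_{k=j}^{m-1}\mu_kQ_{k+1,m}R_{\omega_k}y_k.
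\end{equation}
So $u^{(m)}$ is linear in the outputs, and it is a convex combination of unregularized iterations started from zero at the times $j$. For outputs $y_k=f_v(\omega_k)$ with $v\in V$, the inner sum telescopes to $v-Q_{j,m}v$.

Taking expectations in (\ref{restart}) gives $U_m:=\E u^{(m)}=u-r_m(P)u$. Put
$$
\eta_k=R_{\omega_k}(y_k-f_{U_k}(\omega_k))=R_{\omega_k}\bigl(\epsilon_k+f_{r_k(P)u}(\omega_k)\bigr),\qquad \xi_k=\eta_k-\E\eta_k,
$$
where $\epsilon_k=y_k-f_u(\omega_k)$. The fluctuation $z_m=u^{(m)}-U_m$ satisfies $z_{m+1}=\alpha_m((I-\mu_mP_{\omega_m})z_m+\mu_m\xi_m)$, and thus
\begin{equation}\label{fluct}
z_m=\sum_{k<m}w_{k,m}\mu_kQ_{k+1,m}\xi_k.
\end{equation}
Each $\xi_k$ is centered and depends only on sample $k$, while $Q_{k+1,m}$ and all later summands depend only on later samples. The summands are therefore orthogonal in mean square. With the quadratic forms $q_k(x)=\E\|Q_{k+1,m}x\|_{-a}^2$ on $V$, we get
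\begin{equation}\label{bv}
\E\|u-u^{(m)}\|_{-a}^2=\|r_m(P)u\|_{-a}^2+\sum_{k<m}w_{k,m}^2\mu_k^2\,\E q_k(\xi_k).
\end{equation}
We will use $\E q_k(\xi_k)\le\E q_k(\eta_k)$ for upper bounds. For lower bounds we use Jensen's inequality,
\begin{equation}\label{jensen}
q_k(x)\ge\|p_{k+1,m}(P)x\|_{-a}^2.
\end{equation}

Suppose that numbers $d_k,t_k\ge0$ satisfy $\sum_{t_k\le t}d_k\le D(3+t)^b$ for all $t\ge0$, where $b\ge0$. Then, for $0<\lambda\le1$,
$$
\lambda^b\sum_kd_k\e^{-\lambda t_k}=\lambda^b\int_0^\infty\lambda\e^{-\lambda t}\sum_{t_k\le t}d_k\,dt\le D\int_0^\infty\e^{-x}(3+x)^b\,dx.
$$
Because $\mu_k<2$, the hypothesis holds for $d_k=w_{k,m}^2\mu_k^2$, $t_k=\tau_{k+1,m}$, $b=a$ with $D=D_m(a)$. It also holds for $d_k=\mu_k^2$, $t_k=\tau_{0,k}$, $b=1+s$ with $D=G_m(1+s)$. Hence
\begin{equation}\label{maxav}
\lambda^a\sum_{k<m}w_{k,m}^2\mu_k^2\e^{-\lambda\tau_{k+1,m}}\le4D_m(a),\qquad \lambda^{1+s}\sum_{k<m}\mu_k^2\e^{-\lambda\tau_{0,k}}\lesssim G_m(1+s).
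\end{equation}
The measure in Theorem~\ref{theo1} is the same for all $k$. Integrating the first inequality against it gives
\begin{equation}\label{sum}
\sum_{k<m}w_{k,m}^2\mu_k^2\,q_k(x)\le4C_\kappa D_m(a)\|x\|^2,\qquad x\in V.
\end{equation}
In particular, the part of (\ref{restart}) generated by the noise satisfies, again by orthogonality,
\begin{equation}\label{noise}
\E\Bigl\|\sum_{k<m}w_{k,m}\mu_kQ_{k+1,m}R_{\omega_k}\epsilon_k\Bigr\|_{-a}^2=\sum_{k<m}w_{k,m}^2\mu_k^2\,\E q_k(R_\omega\epsilon)\le4C_\kappa D_m(a)\,\E\|\epsilon\|_Y^2.
\end{equation}
The law of the other part of $\eta_k$ varies with $k$, and we handle it with Lemma~\ref{lem1}. Let functions $\varphi_k$, $k\in J\subset\{0,\ldots,m-1\}$, have a common envelope $g$, and let $h\in V^{-1}$. Apply the lemma to the forms $v\mapsto\E q_k(R_\omega f_v(\omega))$ on $V^{-1}$, sum over $k$, and use (\ref{sum}) and $\E\|R_\omega f_{\Pi_xh}(\omega)\|^2\le\|h\|_{-1}^2$. The result is
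\begin{equation}\label{envsum}
\sum_{k\in J}w_{k,m}^2\mu_k^2\,\E q_k\bigl(R_\omega f_{\varphi_k(P)h}(\omega)\bigr)\le4C_\kappa|g|^2D_m(a)\|h\|_{-1}^2.
\end{equation}

\subsection{Proof of Theorem \ref{theo3}}
\emph{Upper bounds.} Let $\|u\|_s\le1$ and $\delta=(1+s)/2$. Then $u=P^\delta h$ with $\|h\|_{-1}\le1$. The first term of (\ref{bv}) is at most $\sup_\lambda\lambda^{s+a}r_m(\lambda)^2$.

In case (a) we have $\delta>0$. Since $r_k$ is a convex combination of the $p_{j,k}$, (\ref{pb}) gives $|r_k(\lambda)|\le1$ and $|r_k'(\lambda)|\le1/(c\lambda)$. So all functions $\varphi_k(\lambda)=\lambda^\delta r_k(\lambda)$ have the envelope
$$
g(x)=(\delta+1/c)x^{\delta-1}\chi_{(0,1)}(x)+\chi_{[1,2]}(x),\qquad |g|=2+1/(c\delta).
$$
By (\ref{noise}) and (\ref{envsum}), the sum in (\ref{bv}) is $\lesssim(\sigma^2+1)D_m(a)$. This is the upper bound in (\ref{worstA}).

In case (b), linearity and (\ref{noise}) allow us to assume $\epsilon=0$. Put $\tau=\tau_{0,m}$. Now $r_k=p_{0,k}$, so the first term of (\ref{bv}) is $\lesssim(1+\tau)^{-s-a}$ by (\ref{pb}). We split the sum into two parts. By (\ref{smooth}), (\ref{pb}) and (\ref{maxav}), the indices with $\tau_{k+1,m}\ge\tau/2$ contribute at most a constant times
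$$
\frac1{(1+\tau)^a}\sum_{k<m}\mu_k^2\|p_{0,k}(P)u\|_{-1}^2\le\frac1{(1+\tau)^a}\sup_{0<\lambda\le1}\lambda^{1+s}\sum_{k<m}\mu_k^2\e^{-c\lambda\tau_{0,k}}\lesssim\frac{G_m(1+s)}{(1+\tau)^a}.
$$
The other indices satisfy $\tau/2-\kappa\le\tau_{0,k}\le\tau$. By (\ref{pb}), the corresponding functions $\varphi_k(\lambda)=\lambda^\delta p_{0,k}(\lambda)$ have the common envelope
$$
g(x)=C\bigl(\delta x^{\delta-1}+(1+\tau)x^\delta\bigr)\e^{-c(1+\tau)x/2}
$$
with an absolute constant $C$. Here $|g|\lesssim(1+\tau)^{-\delta}$, also for $\delta=0$. Since $D_m(a)\le2(1+\tau)^{1-a}$, (\ref{envsum}) shows that these indices contribute $\lesssim(1+\tau)^{-s-a}$. This is the upper bound in (\ref{worstB}).

For a noiseless coordinate problem in case (b), direct calculation gives the error
$$
\sum_i\rho_i^a(u,\psi_i)^2\prod_{k<m}\bigl(1-\rho_i\mu_k(2-\mu_k)\bigr)\le\sup_{0<\lambda\le1}\lambda^{s+a}\e^{-2c\lambda\tau}\lesssim(1+\tau)^{-s-a}.
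$$
So the last term of (\ref{worstB}) is not needed for coordinate problems.

\medskip\noindent
\emph{Lower bounds.} We use the elementary fact that
\begin{equation}\label{plow}
p_{k,l}(\lambda)\ge1-\lambda\tau_{k,l}\ge3/4\qquad\text{if }\lambda\tau_{k,l}\le1/4.
\end{equation}
For a coordinate problem, $\xi_k$ is the sum of $\pm\sigma\psi_{\omega_k}$ and a function of $\omega_k$ alone. Averaging over the sign removes the mixed term in $\E q_k(\xi_k)$. Hence (\ref{bv}) and (\ref{jensen}) give
\begin{equation}\label{low}
\E\|u-u^{(m)}\|_{-a}^2\ge\sum_i\rho_i^ar_m(\rho_i)^2(u,\psi_i)^2+\sigma^2\sum_i\rho_i^{1+a}\sum_{k<m}w_{k,m}^2\mu_k^2p_{k+1,m}(\rho_i)^2.
\end{equation}
Given $0<\lambda\le1$, let $\rho_i=\lambda$ for $1\le i\le\lfloor1/\lambda\rfloor$, and put any remaining mass on one further point. The points of mass $\lambda$ carry at least half of the total mass. For $u=\lambda^{s/2}\psi_1$, the first sum in (\ref{low}) equals $\lambda^{s+a}r_m(\lambda)^2$. For $\lambda=1/(4+4\tau_{j,m})$, with $j$ attaining the maximum in $D_m(a)$, the second term is $\gtrsim\sigma^2D_m(a)$ by (\ref{plow}). This proves the lower bound in (a). Taking also $\lambda=1/(4+4\tau)$, we obtain the first two terms in (b). All of these bounds use coordinate problems only.

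For the last term in (b), let $V=\mathbb R^{n+1}$ with orthonormal basis $\psi_0,\ldots,\psi_n$, let $Y=\mathbb R$, and let $\omega=(\pm,i)$ be uniformly distributed on $\{+,-\}\times\{1,\ldots,n\}$. For $0<\lambda\le1/4$ set
$$
R_{(\pm,i)}y=y\bigl(\lambda^{1/2}\psi_0\pm\psi_i/2\bigr),\qquad u=\lambda^{s/2}\psi_0,\qquad\epsilon=0.
$$
Then $P\psi_0=\lambda\psi_0$, $P\psi_i=\psi_i/(4n)$ for $i\ge1$, and $\|u\|_s=1$. If $\omega_k=(\pm,i)$, then $\xi_k=\pm\frac12\lambda^{(1+s)/2}p_{0,k}(\lambda)\psi_i$. By (\ref{bv}) and (\ref{jensen}),
$$
\E\|u-u^{(m)}\|_{-a}^2\ge\frac{\lambda^{1+s}}{4(4n)^a}\sum_{k<m}\mu_k^2\,p_{0,k}(\lambda)^2\,p_{k+1,m}\bigl(1/(4n)\bigr)^2.
$$
Choose $n=\lceil1+\tau\rceil$ and $\lambda=1/(4+4\tau_{0,j})$, with $j$ attaining the maximum in $G_m(1+s)$. By (\ref{plow}), the terms with $k<j$ add up to $\gtrsim(1+\tau)^{-a}G_m(1+s)$. Theorem~\ref{theo3} is proved.

\subsection{Proof of Theorem \ref{theo2}}
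Let $v\in V$ and $h=u-v\in V^{-1}$. Split the outputs as $y_k=f_v(\omega_k)+f_h(\omega_k)+\epsilon_k$. By (\ref{restart}), the error splits into three corresponding parts, whose mean squares we bound in the norm $\|\cdot\|_{-1}$.

The first part is $\sum_j\pi_{j,m}Q_{j,m}v$. By Minkowski's inequality and (\ref{smooth}), its mean square is at most $C_\kappa\|v\|^2/T_m$. The second part is a convex combination of errors of unregularized noiseless iterations with target $h$. For $s=-1$, $a=1$ and $\sigma=0$, the right-hand side of (\ref{worstB}) is at most $3$ for any step-sizes. By convexity, the mean square of this part is thus $\lesssim\|h\|_{-1}^2$. The third part is bounded in (\ref{noise}). Adding the three bounds and minimizing over $v$ gives (\ref{oracle}).

\subsection{Proof of Theorem \ref{theo4} (i) and (ii)}
By the definition of $T_m$, the condition $T_m\to\infty$ is equivalent to
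\begin{equation}\label{escape}
\sum_{j:\,\tau_{j,m}\le L}\pi_{j,m}\to0\qquad\text{for every }L\ge0.
\end{equation}
It implies $\tau_{0,m}\to\infty$ and $\alpha_{m-1}=1-\pi_{m,m}\to1$. Since $\e^{-\tau_{j,m}/(2c)}\le p_{j,m}(1/2)\le\e^{-\tau_{j,m}/2}$, it is also equivalent to $r_m(1/2)\to0$. If in addition $\mu_m\to0$, then $D_m(1)\to0$, because for every $n<m$,
$$
D_m(1)\le\sup_{k\ge n}\mu_k+\frac{4n}{1+\tau_{n,m}}.
$$

As $V$ is dense in $V^{-1}$, both sufficiency claims in (i) now follow from Theorem~\ref{theo2}. For necessity, take the scalar problem $V=Y=\mathbb R$, $R_\omega\equiv2^{-1/2}$. Here $P=1/2$, and the first term and the last summand in (\ref{bv}) give
$$
\E\|u-u^{(m)}\|_{-1}^2\ge\tfrac12r_m(1/2)^2u^2+\tfrac14\alpha_{m-1}^2\mu_{m-1}^2\,\E\epsilon^2.
$$
The choice $u\ne0$, $\epsilon=0$ forces $T_m\to\infty$. Any nonzero noise then forces $\mu_m\to0$.

For (ii), note that the third condition reads $\sup_mD_m(0)<\infty$. If $u\in V$, then (\ref{restart}), the identity in (\ref{noise}), and Theorem~\ref{theo1} with $a=0$ give
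$$
\frac{\E\|u-u^{(m)}\|^2}{2C_\kappa}\le\int\sum_{j\le m}\pi_{j,m}\e^{-\lambda\tau_{j,m}}\,dM_u(\lambda)+\E\int\sum_{k<m}w_{k,m}^2\mu_k^2\e^{-\lambda\tau_{k+1,m}}\,dM_{R_\omega\epsilon}(\lambda).
$$
The first integrand is at most $1$ and tends to zero for each $\lambda>0$ by (\ref{escape}). The second is at most $\min(D_m(0),4D_m(1)/\lambda)$ by (\ref{maxav}). Dominated convergence proves sufficiency.

The scalar problem shows that the first two conditions in (ii) are necessary. If the third fails, choose $m_1<m_2<\ldots$ with $D_{m_n}(0)\ge4^n$. Take a coordinate problem with $u=0$ and $\sigma=1$ whose index set is a union of disjoint finite groups. Let group $n\ge1$ have total mass $2^{-n}$, and let each of its points have mass at most $1/(4+4\tau_{0,m_n})$. Then (\ref{plow}) and (\ref{low}) give $\E\|u^{(m_n)}\|^2\ge\frac9{16}2^n$, so convergence fails.

\subsection{Proof of Theorem \ref{theo4} (iii)}\label{sec55}
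\emph{Sufficiency.} From now on, constants may depend on the problem and on the parameter sequences. By (i) we have $\|u-U_m\|_{-1}\to0$, so it remains to show that $\|z_m\|_{-1}\to0$ almost surely. Since $\tau_{j,m}\to\infty$, Theorem~\ref{theo1} with $a=0$ gives $\E\|Q_{j,m}x\|^2\to0$ for fixed $j$ and $x$. The factors of $Q_{j,m}$ are contractions, so $\|Q_{j,m}x\|$ is nonincreasing in $m$. By separability, almost surely
\begin{equation}\label{strong}
\lim_{m\to\infty}\|Q_{j,m}x\|=0\qquad\text{for all }j\ge0\text{ and all }x\in V.
\end{equation}

We first truncate. Define $\xi_k'$ like $\xi_k$, with the same $U_k$, but with $y_k$ replaced by zero if $\|y_k\|_Y^2>k+1$. Then
$$
\sum_k\mu_k\E\|\xi_k-\xi_k'\|\lesssim\E\Bigl(\|y\|_Y\sum_{k+1<\|y\|_Y^2}(k+1)^{-1/2}\Bigr)\lesssim\E\|y\|_Y^2<\infty.
$$
By (\ref{strong}) and dominated convergence for series, the contribution of the $\xi_k-\xi_k'$ to (\ref{fluct}) tends to zero almost surely. We may thus replace $\xi_k$ by $\xi_k'$ in (\ref{fluct}), and we call the resulting sum $z_m'$.

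Since $0\le1-r_k(\lambda)\le\min(2,\lambda\tau_{0,k})$, we have $\|U_k\|_{-1}\le2\|u\|_{-1}$ and $\|U_k\|^2\le2\tau_{0,k}\|u\|_{-1}^2\lesssim k^{1/2}$. Therefore $\E\|f_{U_k}(\omega)\|_Y^4\le\|U_k\|^2\|U_k\|_{-1}^2\lesssim k^{1/2}$. Moreover,
$$
\E\Bigl(\|y\|_Y^4\sum_{k+1\ge\|y\|_Y^2}(k+1)^{-2}\Bigr)\le2\,\E\|y\|_Y^2.
$$
It follows that
\begin{equation}\label{mom}
\sup_k\E\|\xi_k'\|^2<\infty,\qquad \sum_k\mu_k^4\,\E\|\xi_k'\|^4<\infty.
\end{equation}

Next, we divide time into blocks with end points $n_i=i^{12}$, $i\ge0$, and put
$$
\zeta_m^i=\sum_{k=n_i}^{m-1}w_{k,m}\mu_kQ_{k+1,m}\xi_k'\quad(n_i\le m\le n_{i+1}),\qquad Z_i=\zeta^i_{n_{i+1}}.
$$
For $n_i\le m<n_{i+1}$ we have
\begin{equation}\label{blocks}
z_m'=\zeta_m^i+\sum_{l<i}w_{n_{l+1},m}Q_{n_{l+1},m}Z_l.
\end{equation}
Below, $i\ge2$, and sums over $k$ run over the block $n_i\le k<n_{i+1}$. Note that
$$
S_i:=\sum_k\mu_k^2\,\E\|\xi_k'\|^2\lesssim i^{-1},\qquad \bar\mu_i:=\sup_{k\ge n_i}\mu_k\lesssim i^{-6}.
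$$

We show that the current block is small in the norm of $V$. For $x,\xi\in V$ and $0\le\nu\le\kappa$, we have $\|(I-\nu P_\omega)x\|^2\le\|x\|^2-2c\nu(P_\omega x,x)$ and
$$
2\nu^2|(P_\omega x,\xi)|\le2c\nu(P_\omega x,x)+\nu^3\|\xi\|^2/(2c).
$$
With $\alpha_k\le1$ and $1+\kappa/(2c)=1/c$, these inequalities give
$$
\|\zeta_{k+1}^i\|^2\le\|\zeta_k^i\|^2+2\mu_k(\zeta_k^i,\xi_k')+c^{-1}\mu_k^2\|\xi_k'\|^2.
$$
The middle terms are martingale differences. Thus $\E\|\zeta_k^i\|^2\le S_i/c$, and their second moments add up to at most $4S_i^2/c$. By Doob's inequality and the independence of the $\xi_k'$,
$$
\E\max_{n_i\le m\le n_{i+1}}\|\zeta_m^i\|^4\lesssim S_i^2+\sum_k\mu_k^4\,\E\|\xi_k'\|^4.
$$
By (\ref{mom}), the right-hand side is summable over $i$. So the first term in (\ref{blocks}) tends to zero almost surely.

We turn to the completed blocks. Write $n=n_{i+1}$. Orthogonality, (\ref{smooth}) and $1+\tau_{k,n}\le3(1+\tau_{k+1,n})$ give
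$$
\E\|Z_i\|_{-1}^2\lesssim\bar\mu_i\sum_k\frac{\mu_k}{1+\tau_{k,n}}\le\bar\mu_i\log(1+\tau_{0,n})\lesssim i^{-6}\log i.
$$
Let $x_m=Q_{n,m}Z_i$ for $m\ge n$, and let $\E'$ denote expectation with respect to sample $m$ alone. Expanding the squares, we find
$$
\E'\|x_{m+1}\|_{-1}^2\le(1+\mu_m^2)\|x_m\|_{-1}^2,\qquad \E'\|x_{m+1}\|^2\le\|x_m\|^2-2c\mu_m\|x_m\|_{-1}^2.
$$
Hence $\|x_m\|_{-1}^2+\bar\mu_i\|x_m\|^2/(2c)$, $m\ge n$, is a nonnegative supermartingale. Its initial expectation is $\lesssim i^{-6}\log i$, and the maximal inequality yields
$$
\mathbb P\Bigl(\sup_{m\ge n}\|Q_{n,m}Z_i\|_{-1}>i^{-2}\Bigr)\lesssim i^{-2}\log i.
$$
By the Borel--Cantelli lemma, the $\|\cdot\|_{-1}$ norms of the summands in (\ref{blocks}) almost surely have a summable majorant that is independent of $m$. Each summand tends to zero by (\ref{strong}). This proves $\|z_m'\|_{-1}\to0$ almost surely.

\medskip\noindent
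\emph{Necessity.} We return to the scalar problem $R_\omega\equiv2^{-1/2}$. For $y\equiv1$ the error is deterministic and equals $r_m(1/2)u$. So $T_m\to\infty$, and thus $\alpha_m\to1$. For symmetric $y$ we have $u=0$. By (\ref{alg}), $u^{(m)}\to0$ then implies $\mu_my_m\to0$. Let $N(x)=\#\{m:\mu_mx>1\}$. The second Borel--Cantelli lemma shows that
$$
\E N(|y|)=\sum_m\mathbb P(\mu_m|y_m|>1)<\infty
$$
for every symmetric square integrable $y$. If there were numbers $x_i\ge1$ with $N(x_i)\ge4^ix_i^2$, $i\ge1$, we could let the law of $|y|$ consist of masses $2^{-i}x_i^{-2}$ at the points $x_i$ and a remaining mass at zero. Then $\E y^2=1$ and $\E N(|y|)=\infty$. Consequently, $N(x)\lesssim x^2$ for $x\ge1$. For nonincreasing step-sizes with $\mu_m>0$, we have $N(2/\mu_m)\ge m+1$, which gives $\mu_m\lesssim(m+1)^{-1/2}$. Theorem~\ref{theo4} is proved.

\section{Further remarks}\label{sec6}
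\subsection{Comments on Theorem \ref{theo1}}
A starting value $u^{(0)}\ne0$ adds the term $w_{0,m}Q_{0,m}u^{(0)}$ to $u^{(m)}$, and this term is controlled directly by (\ref{dom}).

The passage from $P$ to a new operator $\tilde P$ cannot be avoided. Suppose that (\ref{dom}) held with the spectral measure of $\gamma P$ in place of $M$, where $\gamma>0$ and the constant depend only on $\kappa$. For $\alpha_k=\mu_k=1$, this would give $\cE_m(s,1,0)\lesssim m^{-1-s}$. By (\ref{worstB}), however, $\cE_m(s,1,0)\asymp m^{-1}$ for every $s\ge0$. The fluctuations $P_\omega-P$ can move error from large to small eigenvalues of $P$, and the powers of $\cK$ in (\ref{Fbound}) record this transport.

\subsection{A pathwise divergence result}
It is shown in \cite{GO} that $\|\E u^{(m)}\|\to\infty$ if $u\notin V$, for the parameters (\ref{par}) with $1/2<t<1$ and $A\le1/2$. Theorem~\ref{theo4} gives the corresponding statement for the iterates themselves. A closed ball of $V$ is weakly compact, hence closed in $V^{-1}$, and so it has positive distance in $V^{-1}$ from any $u\notin V$. Therefore $\|u^{(m)}\|\to\infty$ in probability under the conditions of (i), and almost surely under the conditions of (iii), although $f_{u^{(m)}}$ converges in $L^2_\rho(\Omega,Y)$.

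\subsection{What remains open}
Theorem~\ref{theo3} does not determine the worst-case error when the regularization parameters are arbitrary and, at the same time, $\sigma$ tends to zero. The proof of part (a) gives an upper bound with $1+\sigma^2$ in place of $\sigma^2$, and Theorem~\ref{theo2} remains valid. For step-sizes that are not monotone, there is a gap in Theorem~\ref{theo4}~(iii). We proved that $\#\{m:\mu_m>1/x\}=\mathrm O(x^2)$ is necessary, but we do not know whether it can replace $\mu_m=\mathrm O(m^{-1/2})$ in the sufficient condition. Finally, our bounds do not exploit any decay of the spectrum of $P$, and we have not tried to optimize the constant $C_\kappa$.

\end{document}
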